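# Early Stopping in Adaptive Nearest Neighbor Classification: The Exact Price of Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed nearest neighbor classifier of Liu, Xu and Shang retrieves at most about $N^{2/(2+d)}\log N$ neighbors of a query. Its regret is $O((\log N/N)^{\kappa})$, where $N^{-\kappa}$ is the minimax rate for known smoothness. We ask how much of this logarithm is needed by a classifier that retrieves $K$ neighbors. Under the margin condition of Audibert and Tsybakov, we replace $\log N$ by
$$\log\big(e+\min\{\log N,\ N^{2\kappa}K^{-1}\log\log N\}\big).$$
We prove a matching lower bound throughout the parameter range in which the decision boundary can pass through the interior of the support. In that range, adaptation is free exactly when $K\gtrsim N^{2\kappa}\log\log N$. It costs $\log\log\log N$ at $K\asymp N^{2\kappa}$ and never more than $\log\log N$. Under the stricter margin condition of Liu, Xu and Shang, we remove the logarithm from both the regret and the number of neighbors. We also show that every adaptive stopping rule followed by a majority vote must pay the full $\log N$.

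**Keywords:** Adaptive Classification, Early Stopping, Distributed Learning, Minimax Lower Bound

## 1 Introduction

A nearest neighbor (NN) classifier labels a query using only the observations around it. This makes it easy to distribute, since each machine can search its own data and send a short report. Let $(X_1,Y_1),\dots,(X_N,Y_N)$ be independent draws from a distribution $P$ on $[0,1]^d\times\{0,1\}$, and let $\eta(x)=\mathbb P(Y=1\mid X=x)$. We work with the labels $Z_i=2Y_i-1$ and the function $\xi=2\eta-1$, so classifiers take values in $\{-1,1\}$. The regret of a fixed classifier $f$ on a set $A$, and the regret of a trained classifier $\widehat f$, are
$$\mathcal R_A(f)=\int_A|\xi|\,\mathbb I(f\ne\operatorname{sign}\xi)\,dP_X,\qquad \mathcal R(\widehat f)=\mathbb E\,\mathcal R_{[0,1]^d}(\widehat f).$$
For smoothness $\beta\in(0,1]$ and margin exponent $\alpha\in[0,d/\beta]$, the minimax regret is of order $N^{-\kappa}$ (Audibert and Tsybakov, 2007), where
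$$\kappa=\kappa(\alpha,\beta)=\frac{\beta(1+\alpha)}{2\beta+d}<1 .$$
We study the loss caused by not knowing $\beta$ when the neighbor search is stopped early.

**Notation:** The symbols $\lesssim$, $\gtrsim$ and $\asymp$ compare sequences up to constant factors for large $N$. We write $\ell=\log N$ and set $\operatorname{sign}0=1$. The support of $P_X$ is $\Omega$, and $B(x,r)$ is a Euclidean ball. A dyadic number is one of the form $2^{-i}$. For a cube $Q$, the concentric cube with three times its side is $Q^+$. Boundaries of cubes are null sets and are ignored.

### 1.1 Related Work

When $\beta$ is known, the $k$-NN rule attains the minimax rate (Chaudhuri and Dasgupta, 2014). Distributed versions were analyzed by Duan et al. (2018), Qiao et al. (2019), and Ryu and Kim (2022).

When $\beta$ is unknown, Balsubramani et al. (2019) and Cai and Wei (2021) increase $k$ until the vote is significant, while Puchkin and Spokoiny (2020) aggregate several NN estimates at the query. Their guarantees lose powers of $\log N$. Liu, Xu and Shang (2021), henceforth LXS, distribute the sequential rule and stop it after about $N^{2/(2+d)}\log N$ neighbors in total. They obtain the bound $(\log N/N)^\kappa$ and attribute the logarithm to adaptation, by analogy with pointwise estimation (Lepskii, 1991). They give no lower bound for it.

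The closest positive results are those of Lecué (2006, 2007), who adapts without logarithmic loss by aggregation on a hold-out sample. That method uses data from the whole feature space. Its fast rates also require $P_X(\eta=1/2)=0$, which the classes of Audibert and Tsybakov do not impose. We know of no earlier result that quantifies how the number of retrieved neighbors limits adaptation.

### 1.2 Our Contribution

The answer is governed by the quantity
$$\pi(\kappa,K)=\log\Big(e+\min\Big\{\log N,\ \frac{N^{2\kappa}\log\log N}{K}\Big\}\Big).\tag{1}$$

**(1) The exact price of early stopping.** One classifier, which retrieves about $K$ neighbors and knows neither $\alpha$ nor $\beta$, has regret $\lesssim(\pi(\kappa,K)/N)^\kappa$. For $\alpha\beta\le1$ we prove a matching lower bound for arbitrary functions of the retrieved data. In every dimension there are classes on which the early stopping bound of LXS makes the best adaptive rate strictly slower.

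**(2) Both logarithms can be removed under the assumptions of LXS.** There the same classifier has regret $\lesssim N^{-\kappa}$ with only $K=N^{2/(2+d)}$.

**(3) No change of stopping boundary achieves this.** Every adaptive rule that stops and then takes a majority vote pays the full $\log N$. In particular, the bound of LXS is sharp for their algorithm when $\beta<1$ and $\alpha\beta<d$.

Several ingredients are classical. The main lower bound combines the bump construction of Audibert and Tsybakov (2007), sparse mixtures (Ingster, 1997), and averaging over scales as in adaptive testing (Spokoiny, 1996). Item (3) uses the change of measure of Lepskii (1991) and Brown and Low (1996). The algorithm uses iterated logarithm boundaries (Darling and Robbins, 1967), Lepskii-type comparisons, and variance penalization (Maurer and Pontil, 2009).

Section 2 describes the classifier, Section 3 states the results, and Section 4 concludes. The proofs are collected in the Appendix.

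## 2 Locally Validated Nearest Neighbor Classifier

The sample is stored on $m$ machines with deterministic sizes $n_1\ge\dots\ge n_m$. Fix a *budget* $K\in[N^{2/(2+d)},N]$. Given a query $x$, machine $j$ reports the indices, features and labels of its $\lceil Kn_j/N\rceil$ observations nearest to $x$. A *budget-$K$ classifier* is any measurable function of $x$, these reports, and independent randomness. The algorithm of LXS has budget $K\asymp N^{2/(2+d)}\log N$, and every classifier has budget $N$.

**Cells.** On each machine, odd indices are used for training and even indices for validation. Let $L$ be the constant in the assumptions below, and put
$$\Lambda=\ell^{2d+3},\qquad u_0=\lceil2\log(\ell^2\Lambda^d)\rceil\asymp\log\log N,\qquad c_*=(2L)^{-1}(6\sqrt d)^{-d}.$$
Let $w$ and $H$ be the largest dyadic numbers with $w^d\le c_*K/N$ and $H^d\le c_*N^{-d/(2+d)}$, so that $H\le w$. Let $\mathcal H$ be the set of dyadic numbers in $[N^{-1/d},H]$. A dyadic subcube of $[0,1]^d$ is a *window* if its side is $w$, and a *cell* if its side is in $\mathcal H$.

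For a cell $Q$, let $n_Q$ be the number of training points in $Q^+$ and let $\widehat\xi_Q$ be their mean label. Put
$$T_Q=\sqrt{n_Q}\,\widehat\xi_Q,\qquad s_Q=3\sqrt{\ell/n_Q},$$
with $\widehat\xi_Q=0$ and $s_Q=\infty$ if $n_Q=0$. Call $Q$ *flat* if $T_Q^2\ge\Lambda$ and
$$|\widehat\xi_{Q'}-\widehat\xi_Q|\le|\widehat\xi_Q|/2+s_{Q'}\quad\text{for every cell }Q'\subset Q^+\text{ no larger than }Q.\tag{2}$$

**A cap on the scale.** Let $Q$ be the cell of side $H$ containing $x$. Let $\widehat\Delta(x)$ be the maximum of $H$ and the numbers $|\widehat\xi_{Q'}-\widehat\xi_{Q''}|-s_{Q'}-s_{Q''}$ over cells $Q',Q''\subset Q^+$. Put $\widehat\beta(x)=\log\widehat\Delta(x)/\log H$. The cap $\widehat H(x)$ is the smallest element of $\mathcal H$ that is at least $N^{-1/(2\widehat\beta(x)+d)}$, or $H$ if there is none.

**Candidates.** For $h\in\mathcal H$ and $u\in\{1,\dots,u_0\}$, the candidate $g_{h,u}$ visits the cells containing $x$ from smallest to largest. It returns $\operatorname{sign}T_Q$ at the first cell $Q$ for which one of the following holds:

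- $T_Q^2\ge u_0$;
- $Q$ has side $h$ and $T_Q^2\ge u$;
- $Q$ has side $\widehat H(x)$.

Let $\mathcal G$ be the set of candidates. The candidate $g_0=g_{h,u_0}$ does not depend on $h$.

> **Algorithm 1: Locally Validated NN Classifier**
>
> **Input:** a query $x$ and the budget-$K$ reports, from which all statistics are computed.
>
> 1. If $x$ lies in a flat cell, let $A$ be the largest such cell. Set the default $g_A\equiv\operatorname{sign}\widehat\xi_A$ and $t=3\sqrt\ell$.
> 2. Otherwise, let $A$ be the window containing $x$ with its flat cells removed. Set the default $g_A=g_0$ and $t=\sqrt{u_0}$.
> 3. For $g\in\mathcal G$, let $V(g)$ be the number of validation points in $A\cap\{g\ne g_A\}$, and let $D(g)$ be the sum of $Z_ig(X_i)$ over these points. The score of $g$ is $D(g)-t\sqrt{V(g)}-3t^2$.
>
> **Output:** $\widehat f_K(x)=g(x)$ for a candidate of highest score, if that score is positive. Otherwise, $\widehat f_K(x)=g_A(x)$.

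The threshold $u_0$ is much lower than $\log N$, so $g_0$ makes too many errors where the signal is strong. Flat cells take over those regions. A flat cell can hide small patches of the opposite sign, but it contains enough signal for validation to correct them at negligible cost. Outside flat cells, each candidate lowers the threshold at just one scale. A larger $u$ makes it disagree with $g_0$ less often, which reduces validation noise, but it also misses more weak signal. Balancing these two effects gives (1).

## 3 Asymptotic Properties

### 3.1 Technical Assumptions

Fix $L\ge1$, $\beta\in(0,1]$ and $\alpha\in[0,d/\beta]$.

**Assumption 1** (Strong Density). $P_X$ has a density between $1/L$ and $L$ on $\Omega$. Also, $\operatorname{vol}(\Omega\cap B(x,r))\ge r^d/L$ for $x\in\Omega$ and $0<r\le1$.

**Assumption 2** (Smoothness). $|\xi(x)-\xi(y)|\le L\|x-y\|^\beta$ for $x,y\in\Omega$.

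**Assumption 3** (Margin). $P_X(0<|\xi|\le t)\le Lt^\alpha$ for $t>0$.

**Assumption 4** (Sub-sample Sizes). $Kn_j/N\ge\ell^2$ for every $j$.

Let $\mathcal P(\alpha,\beta)$ be the class defined by Assumptions 1–3. Let $\mathcal P_0(\alpha,\beta)$ be the subclass satisfying the *strict* margin condition $P_X(|\xi|\le t)\le Lt^\alpha$. Up to the naming of constants, $\mathcal P$ is the class of Audibert and Tsybakov and $\mathcal P_0$ is that of LXS. The first allows regions where the label is a fair coin, and the second excludes them when $\alpha>0$.

Theorem 1 of LXS states that their algorithm has regret $\lesssim(\log N/N)^\kappa$ on $\mathcal P_0(\alpha,\beta)$, provided that
$$\min_jn_j\gtrsim N^{1-\epsilon}\quad\text{for some }\epsilon<2\beta/(2\beta+d).\tag{3}$$
Condition (3) implies Assumption 4 for large $N$. In all lower bounds, $L$ is assumed to exceed a constant depending only on $d$.

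### 3.2 Theoretical Results for a General Budget

We begin with the guarantee for Algorithm 1.

**Theorem 1.** *Under Assumption 4, the following hold for all $\beta\in(0,1]$ and $\alpha\in[0,d/\beta]$.*

*(a) $\displaystyle\sup_{\mathcal P(\alpha,\beta)}\mathcal R(\widehat f_K)\lesssim(\pi(\kappa,K)/N)^\kappa$. The bound is uniform in $\alpha$, and in $\beta$ over compact subsets of $(0,1)$. If $\beta=1$, the factor $\pi$ can be omitted.*

*(b) $\displaystyle\sup_{\mathcal P_0(\alpha,\beta)}\mathcal R(\widehat f_K)\lesssim N^{-\kappa}$.*

See Appendix A.2 for the proof.

Part (b) cannot be improved even when $\alpha$ and $\beta$ are known, as recalled at the end of Appendix A.4. Our main result shows that the factor in part (a) is necessary.

**Theorem 2.** *Let $I\subset(0,1)$ be a compact interval of positive length, and let $\alpha(\cdot)$ satisfy $0\le\alpha(\beta)\beta\le1$ on $I$. Put $\kappa(\beta)=\kappa(\alpha(\beta),\beta)$ and $\kappa_0=\inf_I\kappa(\beta)$. Under Assumption 4, there is $c>0$ such that the following holds for large $N$. For every budget-$K$ classifier $\widehat f$, there are $\beta\in I$ and $P\in\mathcal P(\alpha(\beta),\beta)$, with $P_X$ uniform on $[0,1]^d$, for which*
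$$\mathcal R(\widehat f)\ge c\,\big(\pi(\kappa_0,K)/N\big)^{\kappa(\beta)}.$$

See Appendix A.3 for the proof.

The function $\alpha(\cdot)$ may be constant, so knowing the margin exponent does not avoid the loss. The restriction $\alpha\beta\le1$ has a geometric meaning: beyond it, $\eta$ cannot cross $1/2$ in the interior of the support (Audibert and Tsybakov, 2007, Proposition 3.4).

Applying the two theorems to classes that share one minimax rate gives an ordinary minimax statement.

**Corollary 1.** *In the setting of Theorem 2, suppose that $\kappa(\beta)=\kappa$ is constant on $I$. Then*
$$\inf_{\widehat f\text{ of budget }K}\ \sup_{\beta\in I}\ \sup_{\mathcal P(\alpha(\beta),\beta)}\mathcal R(\widehat f)\asymp\Big(\frac{\pi(\kappa,K)}N\Big)^\kappa .$$

The principal regimes are as follows.

| Budget | Minimax regret with $\beta$ unknown |
|---|---|
| $K\gtrsim N^{2\kappa}\log\log N$ | $N^{-\kappa}$ |
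| $K\asymp N^{2\kappa}$ | $(\log\log\log N/N)^\kappa$ |
| $K\lesssim N^{2\kappa}/\log N$ | $(\log\log N/N)^\kappa$ |

When $\beta$ is known, $k\asymp N^{2\beta/(2\beta+d)}$ neighbors give the optimal rate. Keeping that rate when $\beta$ is unknown requires a budget of order at least $k^{1+\alpha}\log\log N$.

At the budget of LXS, the price is constant for $\kappa\le1/(2+d)$ and is $\log\log N$ for $\kappa>1/(2+d)$. At the full budget it is constant for every $\kappa<1/2$. Early stopping therefore strictly worsens the best adaptive rate when $1/(2+d)<\kappa<1/2$, and Corollary 1 covers such values in every dimension.

The case $K=N$ applies to all classifiers. For $d=1$ and $\kappa>1/2$, the adaptive rate is $(\log\log N/N)^\kappa$. For $d\in\{1,2\}$, along the curve $\alpha\beta=d/2$, it is $\sqrt{\log\log\log N/N}$.

### 3.3 Theoretical Results for Sequential Votes

Suppose that by round $k\in\{1,\dots,n_1\}$, machine $j$ has revealed the labels of its $\lceil kn_j/n_1\rceil$ points nearest to $x$. A *sequential vote* stops at some round $\widehat k$ and returns the sign of the sum of the revealed labels. The decision to stop may use $x$, all features, the labels revealed so far, and independent randomness. This includes the algorithm of LXS with any threshold and any early stopping bound.

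**Theorem 3.** *Let $0<\beta<\beta'\le1$, $0\le\alpha\beta'\le d$ and $\kappa=\kappa(\alpha,\beta)$, and assume (3). Suppose a sequential vote satisfies $\sup_{\mathcal P_0(\alpha,\beta')}\mathcal R(\widehat f)\lesssim N^{-\kappa-\gamma}$ for some $\gamma>0$. Then*
$$\sup_{\mathcal P_0(\alpha,\beta)}\mathcal R(\widehat f)\gtrsim(\log N/N)^\kappa .$$

See Appendix A.4 for the proof.

The algorithm of LXS meets the hypothesis by their Theorem 1, because $\kappa(\alpha,\beta')>\kappa$. Its worst-case regret is thus exactly of order $(\log N/N)^\kappa$ when $\beta<1$ and $\alpha\beta<d$. By Theorem 1(b), a different use of fewer neighbors attains $N^{-\kappa}$ on the same classes.

## 4 Conclusion

The logarithm in the bound of LXS is necessary for sequential votes, but not for adaptation. For general classifiers with budget $K$, there is no price under the strict margin condition. Under the condition of Audibert and Tsybakov with $\alpha\beta\le1$, the price is $\pi(\kappa,K)$. For the latter condition with $1<\alpha\beta\le d$ and $\beta<1$, we have proved only the upper bound. Algorithm 1 transmits features as well as labels, and its constants were chosen for the proof rather than for finite samples.

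## Appendix A: Mathematical Proofs

Throughout, $N$ is large. In A.1 and A.2, we take $P\in\mathcal P(\alpha,\beta)$. Constants there depend only on $d$, $L$ and $\beta$, uniformly over compact subsets of $(0,1)$. The one exception is the last case of A.2, where they also depend on $\alpha$.

### A.1 Preliminary Lemmas

**Lemma 1.** *Under Assumption 4, let $B$ be a ball centered at $x$. Each of the following holds with probability at least $1-N^{-2}$.*

*(a) If $P_X(B)\le K/(2N)$, every observation in $B$ is reported.*

*(b) If $P_X(B)\ge\min\{1,2K/N\}$, every reported observation lies in $B$.*

*Proof.* The number of points of machine $j$ in $B$ is binomial. By Chernoff's bound, it is at most $Kn_j/N$ in case (a), and at least $Kn_j/N$ in case (b), except with probability $e^{-\ell^2/6}$. Sum over the $m\le N$ machines. ∎

In the rest of A.1, all statistics are computed from the full sample. The training and validation samples each have size at least $N/3$. There are at most $2N$ cells, $|\mathcal H|\le2\ell$, and $|\mathcal G|\le\ell^2$.

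For $1\le u\le\Lambda$, define $h_u\in\mathcal H$ as follows. If $\beta<1$, it is the largest dyadic number not exceeding $(u/N)^{1/(2\beta+d)}$. If $\beta=1$, it is $H$. Put $\delta_u=(u/(Nh_u^d))^{1/2}$. Then
$$h_u^\beta\lesssim\delta_u,\qquad \delta_1\lesssim\delta_u\lesssim\delta_\Lambda,\qquad \delta_u^{1+\alpha}\lesssim u^dN^{-\kappa}.\tag{A1}$$
If $\beta<1$ or $u=1$, we also have $\delta_u\asymp h_u^\beta$ and $\delta_u^{1+\alpha}\asymp(u/N)^\kappa$.

Let $\bar\xi_Q$ be the mean of $\xi(X_i)$ over the training points in $Q^+$. Given the features, Hoeffding's inequality gives
$$\mathbb P\big(\pm(T_Q-\sqrt{n_Q}\,\bar\xi_Q)\ge t\big)\le e^{-t^2/2}.\tag{A2}$$

Let $E_X$ be the event that $NP_X(Q^+)\le6\max\{n_Q,\ell^2\}$ for all cells. Let $E$ be the event that $E_X$ holds and $|\widehat\xi_Q-\bar\xi_Q|\le s_Q$ for all cells with $n_Q\geq1$. Chernoff's bound and (A2) give $\mathbb P(E^c)\le1/N$.

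On $E_X$, Assumption 1 shows that a cell of side $h$ which meets $\Omega$ and has $Nh^d\ge\ell^3$ satisfies
$$n_Q\gtrsim Nh^d.\quad\text{In particular, } n_Q\gtrsim u\delta_u^{-2}\text{ if }h=h_u.\tag{A3}$$

Finally, let $S(t)$ be the sum of $|\xi(X_i)|\,\mathbb I(|\xi(X_i)|\le t)$ over the training sample. Assumption 3 gives $\mathbb ES(t)\le LNt^{1+\alpha}$.

Call a flat cell $Q$ *clean* if $\operatorname{sign}\xi=\operatorname{sign}\widehat\xi_Q$ on $Q\cap\Omega$, and *mixed* otherwise.

**Lemma 2.** *There is a constant $C_1$ such that the following hold.*

*(a) On $E$, every $x\in\Omega$ with $|\xi(x)|>C_1\delta_\Lambda$ lies in a flat cell.*

*(b) On $E$, every mixed cell $Q$ has $|\xi|\le C_1\delta_\ell$ on $Q^+\cap\Omega$.*

*(c) $\mathbb E\big[\mathbb I_E\sum_{Q\text{ mixed}}\sqrt{\ell n_Q}/N\big]\lesssim N^{-\kappa}$.*

*Proof.* (a) Let $Q\ni x$ have side $h_\Lambda$, and write $z=|\xi(x)|$. For large $C_1$, (A1) and (A3) give $s_Q\le z/16$ and $n_Qz^2\ge2\Lambda$. Also, $|\bar\xi_{Q'}-\xi(x)|\le z/16$ for all cells $Q'$ in (2) with $n_{Q'}\ge1$. Hence $|\widehat\xi_Q-\xi(x)|\le z/8$, and so $T_Q^2\ge\Lambda$. Moreover,
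$$|\widehat\xi_{Q'}-\widehat\xi_Q|\le s_{Q'}+3z/16\le s_{Q'}+|\widehat\xi_Q|/2 .$$

(b) A flat cell has $s_Q\le3\sqrt{\ell/\Lambda}\,|\widehat\xi_Q|\le|\widehat\xi_Q|/2$. We claim that
$$|\xi(y)-\widehat\xi_Q|\le|\widehat\xi_Q|/2+C\delta_\ell\quad\text{for }y\in Q^+\cap\Omega .$$
If $Q$ has side less than $h_\ell$, this follows from $|\xi(y)-\bar\xi_Q|\lesssim h_\ell^\beta$ and the bound on $s_Q$. Otherwise, apply (2) to the cell $Q'\ni y$ of side $h_\ell$, for which $s_{Q'}+|\xi(y)-\widehat\xi_{Q'}|\lesssim\delta_\ell$. This proves the claim. If $|\widehat\xi_Q|>2C\delta_\ell$, the claim shows that $Q$ is clean. If not, it gives $|\xi(y)|\le4C\delta_\ell$.

(c) On $E$, a flat cell has $|\bar\xi_Q|\ge|\widehat\xi_Q|/2\ge\frac12\sqrt{\Lambda/n_Q}$. Therefore
$$\sqrt{n_Q}\le2\Lambda^{-1/2}\sum_{X_i\in Q^+}|\xi(X_i)|,$$
where the sum is over training points. Each point lies in at most $3^d|\mathcal H|$ of the cubes $Q^+$. By (b) and (A1), the expectation is at most a constant times
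$$\ell^{3/2}\Lambda^{-1/2}\,\mathbb ES(C_1\delta_\ell)/N\lesssim\ell^{3/2+d}\Lambda^{-1/2}N^{-\kappa}=N^{-\kappa}.\qquad∎$$

Define the deterministic set $\Gamma=\{x\in\Omega:|\xi(x)|\le C_1\max(\delta_\ell,\delta_\Lambda)\}$. On $E$, it contains every point of $\Omega$ that lies in a mixed cell or in no flat cell. By Assumption 3 and (A1),
$$\int_\Gamma|\xi|\,dP_X\lesssim\Lambda^dN^{-\kappa}.\tag{A4}$$

By an *endpoint case* we mean either that $\beta=1$, or that $\alpha\beta=d$ and $P\in\mathcal P_0(\alpha,\beta)$.

**Lemma 3.** *There is $c_1\in(0,1)$ such that, on $E$, $\widehat H(x)\ge c_1h_1$ for all $x$. In an endpoint case, also $\widehat H(x)\le h_1/c_1$ for $x\in\Gamma$.*

*Proof.* On $E$, Assumption 2 gives $\widehat\Delta(x)\lesssim H^\beta$. Since $\log(1/H)\asymp\ell$, we get $\widehat\beta(x)\ge\beta-C/\ell$. This proves the first claim.

The second claim is trivial for $\beta=1$. In the other endpoint case, with $\beta<1$, let $Q\ni x$ have side $H$. Since $P_X(Q^+)\gtrsim H^d=H^{\alpha\beta}$, the strict margin condition yields $y\in Q^+\cap\Omega$ with $|\xi(y)|\ge cH^\beta$. Using the cells of side $h_\ell$ that contain $x$ and $y$, we get
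$$\widehat\Delta(x)\ge cH^\beta-C\delta_\Lambda\gtrsim H^\beta .$$
Hence $\widehat\beta(x)\le\beta+C/\ell$, which proves the claim. ∎

**Lemma 4.** *Let $u\in\{1,\dots,u_0\}$.*

*(a) $\mathbb E[\mathbb I_E\mathcal R_\Gamma(g_{h_u,u})]\lesssim\delta_u^{1+\alpha}$. In an endpoint case, $\mathbb E[\mathbb I_E\mathcal R_\Gamma(g_0)]\lesssim N^{-\kappa}$.*

*(b) $p_u:=\mathbb E[\mathbb I_EP_X(\Gamma\cap\{g_{h_u,u}\ne g_0\})]\lesssim e^{-u/8}+\Lambda^d\delta_1^\alpha$.*

*Proof.* Condition on features for which $E_X$ holds.

(a) Let $x\in\Gamma$ satisfy $\xi(x)\ge C\delta_u$, with $C$ large. The negative case is symmetric. Every cell $Q\ni x$ of side at most $h_u/c_1$ has $\xi\ge\xi(x)/2$ on $Q^+\cap\Omega$. Consider three events concerning these cells, whose probabilities are bounded by (A2) and (A3).

1. One of them has $T_Q\le-\sqrt{u_0}$. This has probability at most $2\ell e^{-u_0/2}\le\Lambda^{-d}$.
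2. One of side $h\ge c_1h_1$ has $T_Q\le0$. This has probability at most $\sum_h e^{-cNh^d\xi(x)^2}\lesssim e^{-c'\xi(x)^2/\delta_u^2}$.
3. The one of side $h_u$ has $T_Q<\sqrt u$. Here $\sqrt{n_Q}\,\bar\xi_Q\ge c\sqrt u\,\xi(x)/\delta_u\ge2\sqrt u$, so the probability is at most $e^{-c'\xi(x)^2/\delta_u^2}$.

If $E$ holds and none of these events occurs, Lemma 3 shows that $g_{h_u,u}(x)=1$. In an endpoint case with $u=1$, it also shows that $g_0(x)=1$. The expected regret is therefore at most a constant times
$$\int_{|\xi|\le C\delta_u}|\xi|\,dP_X+\int|\xi|e^{-c'\xi^2/\delta_u^2}\,dP_X+\Lambda^{-d}\int_\Gamma|\xi|\,dP_X .$$
The first two terms are $O(\delta_u^{1+\alpha})$, by Assumption 3 and a split into the shells $2^i\delta_u<|\xi|\le2^{i+1}\delta_u$. The last term is $O(N^{-\kappa})$ by (A4).

(b) The two candidates can differ at $x$ only if the cell $Q\ni x$ of side $h_u$ has $T_Q^2\ge u$. If $\sqrt{n_Q}|\bar\xi_Q|\le\sqrt u/2$, this has probability at most $2e^{-u/8}$.

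Every other cell of side $h_u$ that meets $\Gamma$ has $|\xi|\le C\delta_\Lambda$ on $Q^+\cap\Omega$, and satisfies
$$\sum_{X_i\in Q^+}|\xi(X_i)|\ge\tfrac12\sqrt{un_Q}\gtrsim Nh_u^d\delta_u\gtrsim N\delta_1P_X(Q).$$
The total mass of these cells is thus $\lesssim S(C\delta_\Lambda)/(N\delta_1)$. Its expectation is $\lesssim\Lambda^d\delta_1^\alpha$. ∎

The sets $A$ in Algorithm 1 partition $[0,1]^d$ and depend only on the training sample. We call them *pieces*, and we call those from step 2 *remainders*.

**Lemma 5.** *Given the training sample, the following holds for each piece $A$ with probability at least $1-4\ell^2e^{-t^2/2}$. The selected classifier $\widehat g$ satisfies $\mathcal R_A(\widehat g)\le\mathcal R_A(g_A)$ and, for every $g\in\mathcal G$,*
$$\mathcal R_A(\widehat g)\le\mathcal R_A(g)+Ct\sqrt{P_X(A\cap\{g\ne g_A\})/N}+Ct^2/N .$$

*Proof.* Let $N'$ be the size of the validation sample, and put $v=N'P_X(A\cap\{g\ne g_A\})$. Then $\mathbb EV(g)=v$ and $\mathbb ED(g)=N'(\mathcal R_A(g_A)-\mathcal R_A(g))$. By Bernstein's inequality, with the stated probability, every $g$ satisfies
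$$|D(g)-\mathbb ED(g)|\le t\sqrt v+t^2,\qquad|V(g)-v|\le t\sqrt v+t^2 .$$
The second bound gives $|\sqrt{V(g)}-\sqrt v|\le2t$. Hence the score of $g$ lies between $\mathbb ED(g)-2t\sqrt v-6t^2$ and $\mathbb ED(g)$. It follows that $N'(\mathcal R_A(g_A)-\mathcal R_A(\widehat g))$ is nonnegative and is at least every score. Both claims follow. ∎

### A.2 Proof of Theorem 1

The decision at $x$ uses only observations in the cube of side $5w$ concentric with its window. This cube lies in $B(x,3\sqrt d\,w)$, which has mass at most $K/(2N)$. By Lemma 1(a), we may compute the classifier from the full sample at a cost of $N^{-2}$ in regret. We may also restrict to $E$ at a cost of $1/N$.

**Failures of validation.** On flat pieces, failures of Lemma 5 cost at most $4\ell^2N^{-9/2}$ in total. On remainders they cost at most $4\Lambda^{-d}\int_\Gamma|\xi|\,dP_X\lesssim N^{-\kappa}$. It remains to sum the bounds of Lemma 5 over the pieces.

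**Flat pieces.** A clean piece contributes nothing, since its default has zero regret. On a mixed piece $A$, compare with $g_{h_1,1}$. We have $n_A\ge\Lambda\ge\ell^2$, and so $NP_X(A)\le6n_A$. The additive term in Lemma 5 is therefore $\lesssim\sqrt{\ell n_A}/N$. Lemmas 2(c) and 4(a) bound the total by $O(N^{-\kappa})$.

**Remainders.** In an endpoint case, comparison with the default gives $O(N^{-\kappa})$ by Lemma 4(a). This settles $\beta=1$, and it settles part (b) for $\alpha\beta=d$.

Now let $\beta<1$, and let $M$ be the number of windows that meet $\Gamma$. The remainders of all other windows have mass zero. Compare with $g_{h_u,u}$ and apply Lemma 4(a), the Cauchy–Schwarz inequality and Jensen's inequality. The remainders contribute at most a constant times
$$(u/N)^\kappa+\sqrt{u_0Mp_u/N}+u_0M/N.\tag{A5}$$

*Part (a).* Put $\tau=N^{2\kappa}K^{-1}\log\ell$. If $\tau\ge\ell$, compare with the default $g_0=g_{h_{u_0},u_0}$ instead. This gives the bound $(u_0/N)^\kappa\asymp(\pi(\kappa,K)/N)^\kappa$.

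If $\tau<\ell$, take $u=\lceil8\log(e+\tau)\rceil\le u_0$, so that $u\asymp\pi(\kappa,K)$. Since $M\lesssim N/K$, we have $u_0M/N\lesssim\tau N^{-2\kappa}$. By Lemma 4(b), the last two terms of (A5) are at most a constant times
$$N^{-\kappa}\sqrt{\tau e^{-u/8}+\tau\Lambda^d\delta_1^\alpha}+\ell N^{-2\kappa}.$$
Here $\tau e^{-u/8}\le1$. Because $\beta<1$ and $K\ge N^{2/(2+d)}$, there is $c>0$ with
$$\tau\delta_1^{2\alpha}\asymp\frac{\log\ell}{K\delta_1^2}\le N^{-c}.$$
Thus $\tau\Lambda^d\delta_1^\alpha\lesssim\Lambda^d\sqrt\ell\,N^{-c/2}\to0$, which proves (a).

*Part (b) for $\alpha\beta<d$.* The strict margin condition gives $p_1\le P_X(\Gamma)\lesssim\Lambda\delta_1^\alpha$. A cell $Q$ of side $H$ that meets $\Gamma$ has $P_X(Q^+)\gtrsim H^d$, and $|\xi|\lesssim H^\beta$ on $Q^+\cap\Omega$. The strict margin condition allows only $O(H^{\alpha\beta-d})$ such cells. Consequently,
$$M/N\lesssim H^{\alpha\beta-d}h_1^{2\beta+d}\asymp(h_1/H)^{d-\alpha\beta}\delta_1^{2+\alpha}.$$
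The factor $(h_1/H)^{d-\alpha\beta}$ is of the order of a negative power of $N$. Hence (A5) with $u=1$ is $O(\delta_1^{1+\alpha})=O(N^{-\kappa})$. ∎

### A.3 Proof of Theorem 2

The construction places sparse bumps at an unknown scale. The retrieved data contain too few bumps to identify that scale, and without the scale the sign of the bump at the query cannot be recovered.

Put $\tau_0=\min\{\ell,N^{2\kappa_0}K^{-1}\log\ell\}$. Assume first that $\tau_0\ge\tau_*$, where $\tau_*\ge e^8$ is a large constant depending only on $d$. Set $u=\frac18\log\tau_0\asymp\pi(\kappa_0,K)$.

**Step 1: The priors.** Choose $J\asymp\sqrt\ell$ dyadic numbers $r_1>\dots>r_J$ with $r_{p+1}/r_p\le e^{-\sqrt\ell}$, such that the solutions $\beta_p$ of
$$Nr_p^{2\beta_p+d}=u$$
lie in $I$. This is possible because $\log(N/u)/(2\beta+d)$ covers an interval of length $\asymp\ell$ as $\beta$ ranges over $I$. Put $\alpha_p=\alpha(\beta_p)$, $\kappa_p=\kappa(\beta_p)$ and $\rho_p=r_p^{\alpha_p\beta_p}$. Then $\rho_pr_p^{\beta_p}=(u/N)^{\kappa_p}$.

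Let $Q_p(x)$ be the dyadic cube of side $r_p$ containing $x$. Under prior $p$, the features are uniform and
$$\xi(x)=\omega_{Q_p(x)}\operatorname{dist}(x,\partial Q_p(x))^{\beta_p}.$$
The coefficients $\omega_Q$ are independent. Each equals $1$ or $-1$ with probability $\rho_p/2$ each, and $0$ otherwise.

Every such $\xi$ is $\beta_p$-Hölder with constant $2$. If at most $11\rho_pr_p^{-d}$ coefficients are nonzero, then $\alpha_p\beta_p\le1$ gives
$$P_X(0<|\xi|\le t)\le22d\,\rho_p\min\{1,t^{1/\beta_p}/r_p\}\le22d\,t^{\alpha_p},$$
so that $P\in\mathcal P(\alpha_p,\beta_p)$. Since $\rho_pr_p^{-d}\ge1$, Markov's inequality shows that this happens with probability at least $0.9$, even given the value of one coefficient.

**Step 2: Reduction to one query.** Let $\mathbb P^x_{p,\sigma}$ be the law of the data under prior $p$, given $\omega_{Q_p(x)}=\sigma$. Put
$$e_p(x)=\tfrac12\sum_{\sigma=\pm1}\mathbb P^x_{p,\sigma}\big(\widehat f(x)\ne\sigma\big).$$
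Let $\mathcal J(x)$ be the set of $p$ with $\operatorname{dist}(x,\partial Q_p(x))\ge r_p/4$. Averaging the regret over the draws that belong to the class gives
$$(N/u)^{\kappa_p}\sup_{\mathcal P(\alpha_p,\beta_p)}\mathcal R(\widehat f)\ge\frac14\int\mathbb I(p\in\mathcal J(x))\,(e_p(x)-0.1)_+\,dx.\tag{A6}$$

Let $G=\{x:|\mathcal J(x)|\ge2^{-d-1}J\}$. Since $\int|\mathcal J(x)|\,dx=2^{-d}J$, we have $\int_G|\mathcal J(x)|\,dx\ge2^{-d-1}J$. We will show that
$$\frac1{|\mathcal J(x)|}\sum_{p\in\mathcal J(x)}e_p(x)\ge0.4\quad\text{for all }x\in G.\tag{A7}$$
Summing (A6) over $p$ then shows that its left side is at least $0.3\cdot2^{-d-3}$ for some $p$, which is the theorem.

**Step 3: Localization.** Fix $x\in G$ and $\sigma$. Let $B$ be the smallest ball centered at $x$ with $P_X(B)\ge\min\{1,2K/N\}$. By Lemma 1(b), up to an error of $N^{-2}$, we may assume that the classifier sees all features but only the labels in $B$.

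Both the radius of $B$ and $r_p$ are $\lesssim(K/N)^{1/d}$. Thus $B$ meets at most $M_p=C_dK/(Nr_p^d)$ cubes of side $r_p$, where $C_d$ depends only on $d$ and $M_p\ge1$. Since $1\le u\le N$ and $\kappa_0\le\kappa_p<1$,
$$M_p\rho_p^2=\frac{C_dK}u\Big(\frac uN\Big)^{2\kappa_p}\le C_duKN^{-2\kappa_0}\le\frac{C_du\log\ell}{\tau_0}=:\theta.\tag{A8}$$

Let $\mathbb P_0$ be the law of these observations when $\xi\equiv0$, and let $W_p$ be the likelihood ratio of $\mathbb P^x_{p,\sigma}$ to $\mathbb P_0$. For a fixed $\xi$, the likelihood ratio is $\prod_{X_i\in B}(1+Z_i\xi(X_i))$. Hence
$$\mathbb E_0W_pW_q=\mathbb E\Big(1+\int_B\xi\xi'\,dP_X\Big)^N\le\mathbb E\exp\Big(N\int_B\xi\xi'\,dP_X\Big),$$
where $\xi$ and $\xi'$ are independent draws from the conditioned priors $p$ and $q$.

**Step 4: Equal scales.** If $p=q$, the exponent is $\sum_Q\omega_Q\omega'_Qa_Q$ with $0\le a_Q\le u$, and it has at most $M_p$ nonzero terms. The cube containing $x$ contributes a factor of at most $e^u$. Every other cube contributes $1+\rho_p^2(\cosh a_Q-1)$. By (A8),
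$$\mathbb E_0W_p^2\le\exp(u+\theta e^u)\le\ell^{1/4}.$$
Indeed, $u\le\frac18\log\ell$, and $\theta e^u=C_du\tau_0^{-7/8}\log\ell\le\frac18\log\ell$ when $\tau_*$ is large.

**Step 5: Different scales.** Let $p<q$, and put $\zeta=(r_q/r_p)^{d/2}\le e^{-\sqrt\ell/2}$. Condition on $\xi$, and let $\nu$ be the number of its nonzero cubes that meet $B$. The exponent is $\sum_{Q'}\omega'_{Q'}b_{Q'}$, summed over cubes of side $r_q$, where
$$|b_{Q'}|\le Nr_p^{\beta_p}r_q^{\beta_q+d}=u\zeta\le1 .$$
At most $\nu\zeta^{-2}$ of the $b_{Q'}$ are nonzero. Using $\cosh b-1\le b^2$ for $|b|\le1$, the conditional expectation of the exponential is at most $\exp(u\zeta+\rho_qu^2\nu)$.

Since $M_q=M_p\zeta^{-2}$ and $M_p\ge1$, (A8) gives $\rho_q\le\sqrt\theta\,\zeta$ and $M_p\rho_p\rho_q\le\theta\zeta$. Also $u,\theta\lesssim\log\ell$, so $\rho_qu^2\le1$. The variable $\nu-1$ is binomial with at most $M_p$ trials and success probability $\rho_p$. Therefore
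$$\mathbb E_0W_pW_q\le\exp\big(u\zeta+u^2\sqrt\theta\,\zeta+2u^2\theta\zeta\big)=1+o(1),$$
uniformly in $x,\sigma,p,q$.

**Step 6: Conclusion.** The average of $\mathbb P^x_{p,\sigma}$ over $p\in\mathcal J(x)$ has $\chi^2$-divergence from $\mathbb P_0$ at most
$$\ell^{1/4}/|\mathcal J(x)|+o(1)=o(1).$$
This holds for both signs $\sigma$. The two averages are thus at total variation distance $o(1)$, which proves (A7).

It remains to treat $\tau_0<\tau_*$, where $\pi(\kappa_0,K)\asymp1$. Use Steps 1 and 2 with $J=1$ and $u=1/100$. Given all other coefficients, the laws with $\omega_{Q_1(x)}=\pm1$ each have $\chi^2$-divergence at most $e^u-1$ from the law with $\omega_{Q_1(x)}=0$. Their total variation distance is at most $\sqrt{e^u-1}<0.2$, so (A7) holds again. ∎

### A.4 Proof of Theorem 3

**Step 1: Two distributions.** Let $u=c_0\ell$, where $c_0>0$ is a small constant. Let $h$ be the largest dyadic number not exceeding $(u/N)^{1/(2\beta+d)}$, and put $\delta=h^\beta$. Let $a$ be the largest dyadic number not exceeding $\delta^{\alpha/d}$. Then $h\le a\le1$. Put $F=[0,a]^d$.

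In each dyadic subcube of $F$ of side $h$, call the concentric cube of side $h/8$ an *island*. Delete the rest of the concentric cube of side $h/4$. Let $\Omega$ be what remains of $[0,1]^d$, and let $P_X$ be uniform on $\Omega$.

Each cube of side $h$ keeps at least $7/8$ of its volume, and $\Omega$ is a union of cubes of side $h/16$. Hence Assumption 1 holds. The islands have total mass $\mu\asymp\delta^\alpha$, so $\delta\mu\asymp(u/N)^\kappa$.

Define $P_0$ and $P_1$ by
$$\xi_0=\min\{1,\ \delta+\operatorname{dist}(\cdot,F)^{\beta'}\},\qquad \xi_1=\begin{cases}-\delta&\text{on the islands,}\\ \xi_0&\text{elsewhere.}\end{cases}$$
The function $\xi_0$ is both $\beta'$-Hölder and $\beta$-Hölder with constant $1$. Each island is at distance at least $h/16$ from the rest of $\Omega$, so $\xi_1$ is $\beta$-Hölder on $\Omega$ with constant $33$. Moreover, $|\xi_1|=\xi_0\ge\delta$, and for $\delta\le t<1$,
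$$P_X(\xi_0\le t)\le\tfrac87(a+t^{1/\beta'})^d\le2^{d+1}t^\alpha .$$
Thus $P_0\in\mathcal P_0(\alpha,\beta')$ and $P_1\in\mathcal P_0(\alpha,\beta)$.

**Step 2: Late votes are wrong under $P_1$.** Fix $x$ on an island, and let $v(s)=\operatorname{vol}(B(x,s)\cap[0,1]^d)$. For $s>\sqrt d\,h$, the islands carry a fraction at most
$$\frac{v(s+\sqrt d\,h)}{7\,v(s-\sqrt d\,h)}$$
of the mass of $B(x,s)$. By convexity of the cube, $v(s)/s^d$ is nonincreasing. The fraction is therefore at most $1/6$ for $s\ge C_dh$, with $C_d$ depending only on $d$.

Put $q=P_X(B(x,C_dh))\asymp h^d$. By (3), $\min_jn_jq$ exceeds a positive power of $N$. With probability $1-o(1)$, every machine $j$ has fewer than $2n_jq$ points in $B(x,C_dh)$.

Given the distance $s$ to the $(r+1)$-th nearest point of machine $j$, its $r$ nearest points form an independent sample from $P_X(\cdot\mid B(x,s))$. Here $s=\infty$ if $r=n_j$. When $s\ge C_dh$, more than $r/4$ of these points lie on islands with probability at most $e^{-r/72}$. By a union bound, with probability $1-o(1)$, at most a quarter of the $r$ nearest points lie on islands for all $j$ and all $r\ge2n_jq$.

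Let $k^*=\lceil2n_1q\rceil$, and let $\nu_k$ be the number of labels revealed by round $k$. Then $\nu_{k^*}\asymp Nh^d$, so $\nu_{k^*}\delta^2\asymp u$, with constants depending only on $d$.

Condition on features satisfying the event above. Under $P_1$, the sum of the revealed labels has mean at least $\delta\nu_k/2$ for every $k\ge k^*$. Let $U_\nu$ be the centered sum of the first $\nu$ labels, in order of revelation. Then $\exp(-\delta U_\nu/2-\delta^2\nu/8)$ is a supermartingale. By the maximal inequality, the probability that the vote is nonpositive at some round $k\ge k^*$ is at most $e^{-\delta^2\nu_{k^*}/8}=o(1)$. Hence, uniformly in $x$,
$$\mathbb P_1(\widehat f(x)=-1)\le\mathbb P_1(A_x)+o(1),\qquad A_x=\{\widehat k\le k^*,\ \widehat f(x)=-1\}.\tag{A9}$$

**Step 3: Early negative votes are rare.** The event $A_x$ is determined by the features, the independent randomness, and the first $\nu_{k^*}$ labels. For an island label, the likelihood ratio of $P_1$ to $P_0$ has second moment $1+4\delta^2/(1-\delta^2)\le e^{5\delta^2}$. For any other label the ratio is $1$. If $c_0$ is small enough, the Cauchy–Schwarz inequality gives
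$$\mathbb P_1(A_x)^2\le e^{5\nu_{k^*}\delta^2}\,\mathbb P_0(A_x)\le N^{\gamma/2}\,\mathbb P_0(A_x).$$

Under $P_0$, the event $A_x$ is an error of weight $\delta$. The average of $\mathbb P_0(A_x)$ over the islands is therefore $\lesssim N^{-\kappa-\gamma}/(\delta\mu)\lesssim N^{-\gamma}$. It follows that the average of $\mathbb P_1(A_x)$ tends to zero. By (A9), the regret under $P_1$ is at least
$$(1-o(1))\,\delta\mu\asymp(\log N/N)^\kappa.\qquad∎$$

The same construction recovers the standard lower bound $N^{-\kappa}$ on $\mathcal P_0(\alpha,\beta)$ for arbitrary classifiers. Take $\beta'=\beta$ and $u=1/100$, and give the islands independent random signs. As at the end of A.3, each island point is then misclassified with probability at least $0.4$.
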